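# Sharp Low-SNR Limits of Order-Wise Moment Weighting for Low-Rank Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal weighting of the first $L$ moments in $d$ dimensions requires a matrix with $\Omega(d^L)$ rows. Zhang, Mickelin, Xu, and Singer [arXiv:2507.20459] replace it by one weight per moment order. They propose the resulting estimator, DGMM, for heteroscedastic low-rank Gaussian mixtures at low signal-to-noise ratio (SNR). Order-wise weights have since been shown to be asymptotically efficient when the noise covariance is known. We determine their cost in the model for which DGMM was designed.

For every $L\ge4$ and almost every mixture whose covariance ranges are independent and of dimension at least two, the asymptotic variance of the DGMM mixing probabilities grows as $\mathrm{SNR}^{-2}$ with the noise level. Consistency has a matching threshold at $\mathrm{SNR}^{-2}$ samples. When the means lie in the covariance ranges and $L$ is even, DGMM is worse than no weighting by a factor of order $\mathrm{SNR}^{-1}$. Deleting the cross-order terms from the weight formula gives bounded variance in both cases.

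No order-wise rule achieves this on all mixtures. We construct a three-component mixture on which the best such rule has variance of order $\mathrm{SNR}^{-3}$, even after whitening, while optimal weighting with $L\ge7$ has variance at most $11/6$.

## 1 Introduction

Moment matching is the oldest method for fitting a Gaussian mixture. Hansen's generalized method of moments (GMM) [2] improves on the unweighted method of moments (MM) by weighting with the inverse covariance of the moment conditions. In high dimension that matrix is too large to form. Pereira, Kileel, and Kolda [3] showed how to match moments without forming tensors. Zhang, Mickelin, Xu, and Singer [1] combined this technique with the diagonally-weighted GMM (DGMM) weights

$$
w_k=\frac{\operatorname{Tr}S_Y^{(k,k)}}{\sum_{k'=1}^L\|S_Y^{(k,k')}\|_F^2},\qquad S_Y^{(k,k')}=\operatorname{Cov}(Y^{\otimes k},Y^{\otimes k'}). \tag{1.1}
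$$

They proved asymptotic normality and a conditional near-efficiency bound. A robust version appears in [4].

The available low-SNR theory supports order-wise weighting. Katsevich and Bandeira [5] expanded the likelihood into moment discrepancies with one coefficient per order. Balanov, Bendory, and Edidin [6, Proposition 3.3] proved that, with known noise covariance normalized to the identity, fixed order-wise weights on debiased moments have relative efficiency loss $O(\mathrm{SNR})$. They also observe that the weighting does not affect the sample-complexity exponent in their weak-signal models [7, Remark 3.7].

In [6, 7] the zero-signal law does not depend on the parameter. This excludes the model of [1], where each component has its own unknown covariance. How close to efficient can order-wise weighting be in that model?

### 1.1 Contributions

- **Statistical aspect.** We find the exact variance exponent of DGMM (Theorem 4.1) and its sample-size threshold (Theorem 4.3). We also show that it can lose to MM by an unbounded factor (Theorem 4.2). These losses already occur with two components and four moments.
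- **Algorithmic aspect.** We give balanced weights that remove these losses at no extra cost.
- **Limit of the approach.** We prove a sharp lower bound for all order-wise weights, including weights chosen with knowledge of the true parameter (Theorem 4.4).

**Model 1.1 (Low-rank mixture with growing noise).** We observe $N$ independent copies of

$$
Y\sim\sum_{j=1}^K\pi_j\,\mathcal N(\mu_j,\sigma^2\Sigma_j),\qquad K\ge2,\quad \pi_j>0.
$$

Here $\Sigma_j=V_jV_j^\top$ has known rank $R_j$ and range $U_j\subseteq\mathbb R^d$. The mixing probabilities, means, and covariances are unknown. We let $\sigma\to\infty$ with everything else fixed, and write $\varepsilon=1/\sigma$.

Bounded means and large covariances are also how low SNR is produced in [1, Section 5]. The SNR defined in [1] is a constant multiple of $\sigma^{-2}$.

**Definition 1.2 (Geometry of the mixture).** A mixture is *transversal* if every $R_j\ge2$ and the sum $U_1+\dots+U_K$ is direct. A transversal mixture is *aligned* if $0\ne\mu_j\in U_j$ for all $j$. It is *generic* if it satisfies the nonvanishing condition of Lemma A.2.

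When $d\ge\sum_jR_j$ and all $R_j\ge2$, that lemma shows that the non-generic choices of $(\mu_j,V_j)_j$ lie in a proper algebraic set.

### 1.2 Main results

| Mixture | DGMM | Balanced weights | Best order-wise weights | Optimal GMM |
|---|---|---|---|---|
| Generic | $\Theta(\mathrm{SNR}^{-2})$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Aligned | $\Theta(\mathrm{SNR}^{-1})$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Example (4.2) | $\Omega(\mathrm{SNR}^{-3})$ | $\Theta(\mathrm{SNR}^{-3})$ | $\Theta(\mathrm{SNR}^{-3})$ | $\Theta(1)$ for $L\ge7$ |

*Table 1. Asymptotic variance of $\sqrt N(\widehat\pi_1-\widehat\pi_2)$ for fixed $L\ge4$. For aligned mixtures and even $L$, unweighted MM also attains $\Theta(1)$.*

### 1.3 Outline

Section 2 fixes notation, and Section 3 analyzes the weights. Section 4 states the theorems and sketches their proofs. Complete proofs are in Appendices A and B.

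## 2 Preliminaries

Implicit constants may depend on $d$, $L$, and the fixed mixture parameters, but never on $\sigma$ or $N$.

### 2.1 Tensors and polynomials

We identify a symmetric tensor $T$ of order $k$ with the form $T(x)=\langle T,x^{\otimes k}\rangle$. Distinct monomials are orthogonal in the Frobenius inner product. For a polynomial $f$, we write $f_k$ for its degree-$k$ part, and set $\langle f,g\rangle=\sum_k\langle f_k,g_k\rangle$.

Put $\ell_j(x)=\langle\mu_j,x\rangle$ and $q_j(x)=x^\top\Sigma_jx$. The tangent space at $q_j$ to the quadratic forms of rank $R_j$ is

$$
\mathcal I_j=\operatorname{span}\{\langle u,x\rangle\langle v,x\rangle:u\in U_j,\ v\in\mathbb R^d\}.
$$

We use covariances as parameters because the factors $V_j$ are determined only up to rotation.

**Proposition 2.1 (Koszul relations, [8, Chapters 17–18]).** *Let $p_1,\dots,p_n$ be forms of equal positive degree whose common complex zero set has codimension $n$. If forms $A_j$ of equal degree satisfy $\sum_jp_jA_j=0$, then $A_j=\sum_ic_{ji}p_i$ for an antisymmetric matrix of forms $c_{ji}$.*

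### 2.2 Moments

We work with $Z=Y/\sigma$, whose true parameter is $\theta_\varepsilon=(\pi_j,\varepsilon\ell_j,q_j)_j$. A mixture with mean forms $m_j$ and covariance forms $q_j$ has moments $M_k$ given by

$$
\Phi:=\sum_{k\ge0}\frac{M_k}{k!}=\sum_j\pi_je^{m_j+q_j/2},\qquad
M_k=\sum_{j,i}\pi_jC_{k,i}\,m_j^{k-2i}q_j^i, \tag{2.1}
$$

where $C_{k,i}=k!/((k-2i)!\,i!\,2^i)$. Let $S$ be the covariance of $(Z^{\otimes k})_{1\le k\le L}$, with blocks $S^{(k,k')}$.

### 2.3 MM and GMM

Order-wise weights $w_k>0$ for $Y$ give the objective

$$
Q(\theta)=\sum_{k=1}^Lu_k\|M_k(\theta)-\widehat M_k\|^2,\qquad u_k=\sigma^{2k}w_k,
$$

where $\widehat M_k$ are the sample moments of $Z$. MM is the choice $w_k=1$. General GMM allows any positive definite weighting matrix $W$ in place of $u=\bigoplus_ku_kI$.

Let $G$ be the Jacobian of $(M_k)_{1\le k\le L}$ at $\theta_\varepsilon$, and suppose that it is injective. For fixed $\sigma$, the minimizer near the truth satisfies [9, Theorem 3.4]

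$$
\sqrt N(\widehat\theta-\theta_\varepsilon)\Rightarrow\widehat v=(G^*WG)^{-1}G^*W\xi,\qquad \xi\sim\mathcal N(0,S). \tag{2.2}
$$

This is the limit in [1, Theorem 4.1]. Let $V_\pi$ be the covariance of its $\pi$-part, viewed as an operator on $\mathbf1^\perp\subset\mathbb R^K$.

For $c\in\mathbf1^\perp$ we have $c^\top V_\pi c=\operatorname{Var}f(Z)$. Here the *influence polynomial* $f$ is the unique element of $\operatorname{range}(WG)$ with

$$
\langle f,Gv\rangle=c^\top\dot\pi\qquad\text{for every tangent vector }v=(\dot\pi,\dot m,\dot q). \tag{2.3}
$$

Varying $\pi$ alone in (2.3) shows that the mean of $f$ under component $j$ is $c_j$ plus a common constant. The law of total variance then gives

$$
c^\top V_\pi c\ \ge\ c^\top(\operatorname{diag}\pi-\pi\pi^\top)c\ \ge\ \|c\|^2\min_j\pi_j. \tag{2.4}
$$

Bounded variance is therefore the best possible order.

Since $S$ can be singular, we define the *optimal GMM variance* as the infimum over positive definite $W$. It is at most $\operatorname{Var}f(Z)$ for every polynomial $f$ of degree at most $L$ satisfying (2.3). Indeed, by the Gauss–Markov theorem, $W=(S+\eta I)^{-1}$ gives variance at most $\operatorname{Var}f(Z)+\eta\|f\|^2$.

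## 3 DGMM weights and proposed balanced weights

**Lemma 3.1 (Size of the DGMM weights).** *In Model 1.1, the weights (1.1) satisfy $u_k\asymp\varepsilon^{4\lfloor(L-k)/2\rfloor}$.*

*Proof.* Since $S_Y^{(k,k')}=\sigma^{k+k'}S^{(k,k')}$,

$$
u_k=\frac{\operatorname{Tr}S^{(k,k)}}{\sum_{k'}\sigma^{2(k'-k)}\|S^{(k,k')}\|_F^2}. \tag{3.1}
$$

At $\varepsilon=0$ the law of $Z$ is symmetric, so blocks with $k+k'$ odd are $O(\varepsilon)$. Blocks with $k+k'$ even have nonzero limits, because $\operatorname{Cov}(X^k,X^{k'})>0$ for any nondegenerate linear function $X$ of the centered mixture. The denominator therefore has order $\sigma^{2(k^*-k)}$, where $k^*\in\{L-1,L\}$ has the parity of $k$. ∎

Relative to their sampling noise, all orders below $L-1$ are suppressed by a factor of at least $\sigma^4$. We propose the *balanced weights*

$$
w_k^{\rm bal}=\frac{\operatorname{Tr}S_Y^{(k,k)}}{\|S_Y^{(k,k)}\|_F^2}. \tag{3.2}
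$$

They use a subset of the terms in (1.1), so the implicit computation of [1] applies. They give $u_k\asymp1$ without knowledge of $\sigma$. Unlike (1.1), they also make the estimator independent of the unit of measurement. The resulting scaling $w_k\asymp\sigma^{-2k}$ is familiar from [5].

The following definition covers both rules and the range between them.

**Definition 3.2 (Level of a weighting).** Order-wise weights have *level* $\tau=\tau(\sigma)\in(0,1]$ if, up to a common factor,

$$
u_L\asymp u_{L-1}\asymp1,\qquad u_{L-2}\asymp u_{L-3}\asymp\tau,\qquad u_k=O(\tau)\quad(k<L-3).
$$

DGMM has level $\varepsilon^4$, and the balanced weights have level $1$.

## 4 Statistical properties and lower bounds

**Theorem 4.1 (Exact variance rate).** *Let $L\ge4$. Put $\delta=\varepsilon^2$ for a generic mixture and $\delta=\varepsilon^3$ for an aligned mixture. For large $\sigma$, $G$ is injective. For weights of level $\tau$, every eigenvalue of $V_\pi$ has order*

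$$
1+\left(\frac{\delta}{\delta^2+\tau}\right)^2. \tag{4.1}
$$

*In particular:*

1. *DGMM has variance of order $\sigma^4$ on generic mixtures and $\sigma^2$ on aligned mixtures.*
2. *The variance is bounded if and only if $\tau\gtrsim\delta$. The balanced weights satisfy this condition.*

*Proof sketch.* To leading order in $\varepsilon$, the top two moments are unchanged when a component is reweighted and its mean and covariance are suitably rescaled. This invariance is broken at order $\delta$. Along these directions the objective has curvature $\delta^2+\tau$, while its gradient picks up noise of size $\delta$ from the top moments. We show that this noise survives after the other parameters are fitted. The proof is in Appendix B.1.

The scaling ambiguity of a single moment tensor is noted in [3]. Here an approximate ambiguity is shared by exactly the two orders that DGMM retains. The effect is a form of weak identification [10], created by the weights.

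**Theorem 4.2 (MM can be unboundedly better than DGMM).** *Let the mixture be aligned and let $L\ge4$ be even. Any positive weights $w_k$ that do not depend on $\sigma$ give $V_\pi\asymp I$. Hence the DGMM variance exceeds the MM variance by a factor of order $\mathrm{SNR}^{-1}$.*

*Proof sketch.* Fixed weights give $u_{L-1}/u_L\asymp\varepsilon^2$. This damps the order through which the harmful noise enters. The proof is in Appendix B.2.

Theorem 4.2 concerns population weights. It is therefore distinct from the finite-sample bias of estimated weights studied in [11].

The next theorem takes $N$ and $\sigma$ to infinity together. It allows population weights or the plug-in weights of [1]. Plug-in weights may be computed at any pilot parameter with means $O_p(1)$ and covariances $O_p(\sigma^2)$, in the units of $Y$.

**Theorem 4.3 (Sample-size threshold).** *Let the mixture be generic, let $L\ge4$, and let $N,\sigma\to\infty$. There is a fixed compact neighborhood $\Theta_0$ of $\theta_0$ with the following properties.*

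1. *With balanced weights, the minimizers of $Q$ on $\Theta_0$ are within $O_p(N^{-1/2})$ of $\theta_\varepsilon$, however fast $\sigma$ grows.*
2. *With DGMM weights and $N\gg\sigma^4$, they are within $O_p(\sigma^2N^{-1/2})$ of $\theta_\varepsilon$.*
3. *With DGMM weights and $\sigma^2\ll N\ll\sigma^4$, for every sequence $\rho\to0$, the probability that $Q$ has a stationary point within $\rho$ of $\theta_\varepsilon$ tends to zero.*

*Proof sketch.* Along the weak directions, the top orders contribute a random gradient of size $\varepsilon^2N^{-1/2}$. The lower orders contribute $O(\varepsilon^4)$, which cannot cancel it when $N\ll\sigma^4$. The proof is in Appendix B.3.

In the third regime no stationary point of the DGMM objective is consistent, whatever initialization is used to find it.

**Remark (Scope).** Theorem 4.1 with $\delta=\varepsilon^3$ and Theorem 4.2 also hold for almost every full-rank mixture when $K<d$ and $L\ge6$; see the end of Appendix A. The loss is thus not specific to singular covariances.

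The constants depend on the geometry of the mixture. We have not evaluated them for the experiments of [1], which use one noise level and study sensitivity to initialization.

The losses above disappear when the weights are rescaled. The next one does not. It uses a degenerate pair of "parallel pancakes" in the sense of [12].

**Theorem 4.4 (Lower bound for all order-wise weights).** *In $\mathbb R^4$, let $\Pi=\operatorname{diag}(1,1,0,0)$, $\mu=e_1+e_3$, and*

$$
Y\sim\tfrac14\mathcal N(\mu,\sigma^2\Pi)+\tfrac14\mathcal N(-\mu,\sigma^2\Pi)+\tfrac12\mathcal N(0,\sigma^2(I-\Pi)). \tag{4.2}
$$

*Fix $L\ge4$. For large $\sigma$, $G$ is injective, and the asymptotic variance $\mathsf v(w)$ of $\sqrt N(\widehat\pi_1-\widehat\pi_2)$ satisfies*

$$
\inf_{w_1,\dots,w_L>0}\mathsf v(w)\asymp\sigma^6\asymp\mathrm{SNR}^{-3}.
$$

*The balanced weights attain this order. The same statements hold if the data are first whitened. For $L\ge7$, the optimal GMM variance is at most $11/6$.*

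*Proof sketch.* Every influence polynomial has coefficient norm at least of order $\sigma^3$. Its variance can be $o(\sigma^6)$ only if it nearly vanishes on the two limiting planes. Unrestricted weighting can select such a polynomial. A compactness argument, uniform over all ratios of the weights, shows that order-wise weighting cannot. The proof is in Appendix B.4.

**Remark (The conditional efficiency bound).** The hypothesis of [1, Theorem 4.2] requires $\|w_2S_Y^{(2,2)}-I_{d^2}\|_{\rm op}<1$. This fails for $d,L\ge2$, because $S_Y^{(2,2)}$ annihilates antisymmetric matrices. Our results limit any repair of that hypothesis. An efficiency factor bounded in the SNR is false for DGMM on generic mixtures, and false for every order-wise rule on (4.2) when $L\ge7$.

## 5 Conclusion

With unknown component covariances, the choice of weights changes the low-SNR exponent. DGMM loses a factor of $\mathrm{SNR}^{-2}$ on generic mixtures, and the simpler rule (3.2) recovers it. On mixtures with parallel components, even the best order-wise rule can lose a factor of $\mathrm{SNR}^{-3}$.

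Our results hold for fixed $d,K,L$ and known ranks, and the upper bounds concern minimizers near the truth. We leave open whether a barrier like Theorem 4.4 holds under arbitrary linear preprocessing.

## Appendix A. Supporting proofs for the model geometry

Tangent spaces to sums of powers of quadratics are a standard tool for identifiability [13]. We need the following elementary case.

**Lemma A.1 (Injectivity).** *Let the mixture be transversal and $n\ge1$. Suppose $\sum_jq_j^nA_j=0$, where the $A_j$ are all constants, are all linear forms, or all satisfy $A_j\in\mathcal I_j$. Then every $A_j=0$.*

*Proof.* Choose linear coordinates in which each $q_j$ is the sum of squares of its own block of variables. By Proposition 2.1, $A_j$ lies in the ideal generated by the $q_i^n$ with $i\ne j$. By degree, $A_j=0$ unless $n=1$ and $A_j=\sum_{i\ne j}c_{ji}q_i\in\mathcal I_j$. Setting block $j$ to zero kills $\mathcal I_j$ and leaves this sum unchanged, so again $A_j=0$. ∎

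From now on, define $s\ge2$ and $r\ge1$ by $\{2s,2r+1\}=\{L-1,L\}$.

**Lemma A.2 (Generic mixtures).** *Let $f_j$ be the component of $\ell_j^2q_j^{s-1}$ orthogonal to $\mathcal T=\sum_iq_i^{s-1}\mathcal I_i$. Suppose all $R_j\ge2$ and $d\ge\sum_jR_j$. Outside a proper algebraic set of $(\mu_j,V_j)_j$, the mixture is transversal and no nontrivial linear combination of $f_1,\dots,f_K$ vanishes on $\bigcup_iU_i$.*

*Proof.* We first construct one such mixture. Choose unit vectors $v_{ja}$, $1\le a\le R_j$, depending continuously on a small parameter $\eta$. Require $\langle v_{i1},v_{j1}\rangle=\eta$ for $i\ne j$, and let all other pairs be orthogonal. With indices modulo $K$, set

$$
q_j=\sum_a\langle v_{ja},x\rangle^2,\qquad \mu_j=v_{j+1,2},\qquad z_i=v_{i1}+\sqrt{-1}\,v_{i2}.
$$

Then $q_i(z_i)=0$ and $\ell_j(z_i)^2=-\mathbf1_{i=j+1}$. For $j\ne i$ we have $q_j(z_i)=\eta^2$, and $A(z_i)=O(\eta\|A\|)$ for $A\in\mathcal I_j$.

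Write $f_j=\ell_j^2q_j^{s-1}-\sum_kq_k^{s-1}A_{jk}$ with $A_{jk}\in\mathcal I_k$. By Lemma A.1 at $\eta=0$, the $A_{jk}$ stay bounded. Hence

$$
f_j(z_i)=-\eta^{2s-2}\bigl(\mathbf1_{i=j+1}+O(\eta)\bigr).
$$

This matrix is invertible for small $\eta>0$. A polynomial vanishing on $U_i$ also vanishes at $z_i$, so the conclusion holds for this mixture.

At this mixture, select a basis of $\mathcal T$ from the spanning forms $q_j^{s-1}\langle V_je_a,x\rangle x_b$. By Lemma A.1, $\dim\mathcal T$ is the same for all transversal mixtures. The selected forms therefore remain a basis on a Zariski-open set. On that set, the coefficients of the restrictions $y\mapsto f_j(V_iy)$ are rational in the parameters. Linear independence is the nonvanishing of a minor of these coefficients, and we have found a point where one minor is nonzero. ∎

**Lemma A.3 (Aligned mixtures).** *Let the mixture be aligned and $g=\sum_ja_j\ell_j^3q_j^{r-1}$ with $a\ne0$. Let $g^\perp$ be the component of $g$ orthogonal to all sums $\sum_jq_j^rb_j$ with $b_j$ linear. Then $g^\perp$ does not vanish identically on $\bigcup_iU_i$.*

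*Proof.* Since $\mu_j\in U_j$, the tensor $g$ is a linear combination of tensors $z^{\otimes(2r+1)}$ with $z\in\bigcup_iU_i$. If $g^\perp$ vanished there, then $\|g^\perp\|^2=\langle g^\perp,g\rangle=0$, so $g=\sum_jq_j^rb_j$.

Use the coordinates of Lemma A.1 and set all variables outside block $j$ to zero. Then $q_j$ divides $a_j\ell_j^3$. Since $q_j$ has rank at least two and $\ell_j\ne0$, this forces $a_j=0$ for every $j$, a contradiction. ∎

**Full-rank mixtures.** Let $K<d$ and $L\ge6$, so that $s\ge3$ and $r\ge2$. For almost every full-rank mixture, the zero set of $q_1,\dots,q_K$ has codimension $K$, and no $\ell_j$ vanishes identically on it.

The proofs below apply Lemma A.1 to quadratics only with $n=s-1\ge2$. Thus every case they use follows from Proposition 2.1 by degree. In Lemma A.3, $g^\perp=0$ would give $\sum_jq_j^{r-1}(a_j\ell_j^3-q_jb_j)=0$. Proposition 2.1 then gives $a_j\ell_j^3\in(q_1,\dots,q_K)$, so $a=0$. Since $\mu_j\in U_j=\mathbb R^d$, the proofs for aligned mixtures apply unchanged.

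## Appendix B. Supporting proofs for statistical properties and lower bounds

### B.1 Proof of Theorem 4.1

**Coordinates.** Write the probability, mean form, and covariance form of candidate component $j$ as

$$
\pi_jt_j,\qquad t_j^{r/s-1}\beta_j,\qquad t_j^{-1/s}\alpha_j,\qquad\text{where }\sum_j\pi_jt_j=1.
$$

Put $h=(\alpha,\beta)$. The truth is $h_\varepsilon=(q,\varepsilon\ell)$ and $t=\mathbf1$. With $\gamma=(2r+1-2s)/s=\pm1/s$, formula (2.1) becomes

$$
\begin{aligned}
M_{2s}&=C_{2s,s}\sum_j\pi_j\bigl(\alpha_j^s+s\,t_j^\gamma\beta_j^2\alpha_j^{s-1}\bigr)+O(\|\beta\|^4),\\
M_{2r+1}&=C_{2r+1,r}\sum_j\pi_j\bigl(\beta_j\alpha_j^r+\tfrac r3t_j^\gamma\beta_j^3\alpha_j^{r-1}\bigr)+O(\|\beta\|^5),\\
M_{2s-2}&=C_{2s-2,s-1}\sum_j\pi_jt_j^{1/s}\alpha_j^{s-1}+O(\|\beta\|^2).
\end{aligned}\tag{B.1}
$$

The remainders are polynomials in $\beta$ with smooth coefficients, so they can be differentiated term by term.

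Let $F=(M_{2s},M_{2r+1})$, and use the subscript "top" for these two orders. The map $\mathsf A=\partial_hF(h_0,t)$ does not depend on $t$, and it is injective by Lemma A.1. Let $\mathsf P$ be the orthogonal projection onto $(\operatorname{range}\mathsf A)^\perp$. Since $\mathsf A$ sends $\dot\alpha$ to order $2s$ and $\dot\beta$ to order $2r+1$, $\mathsf P$ commutes with $u_{\rm top}$.

**Weak directions.** For $a$ with $\sum_j\pi_ja_j=0$, define a tangent vector by $\dot t=a$, $\dot\beta=0$, and

$$
\dot\alpha_j=0\quad\text{(generic case)},\qquad \dot\alpha_j=-\gamma a_j\varepsilon^2\ell_j^2\in\mathcal I_j\quad\text{(aligned case)}.
$$

By (B.1), the derivative of $F$ along this vector is $\delta(\mathsf B+O(\varepsilon))a$, where

$$
\mathsf Ba=
\begin{cases}
\bigl(s\gamma C_{2s,s}\sum_j\pi_ja_j\ell_j^2q_j^{s-1},\ 0\bigr)&\text{(generic)},\\[2pt]
\bigl(0,\ -\tfrac{2r}3\gamma C_{2r+1,r}\sum_j\pi_ja_j\ell_j^3q_j^{r-1}\bigr)&\text{(aligned)}.
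\end{cases}
$$

The derivative of $M_{2s-2}$ tends to $\mathsf Ca$, a fixed nonzero multiple of $\sum_j\pi_ja_jq_j^{s-1}$. The map $\mathsf C$ is injective by Lemma A.1.

For $a\ne0$, Lemmas A.2 and A.3 show that the form $\mathsf P\mathsf Ba$ is not identically zero on $\bigcup_iU_i$. It vanishes at the origin, so it has positive variance under the centered mixture. Therefore $[\mathsf A\ \mathsf B]$ is injective, and for small $\varepsilon\ge0$,

$$
\operatorname{Cov}(\mathsf B^*\mathsf P\xi_{\rm top})\asymp I. \tag{B.2}
$$

**Curvature.** Write each tangent vector as a variation $\dot h$ plus a weak direction $a$, and split $X=u^{1/2}G=[X_h\ X_a]$ accordingly. The top orders give

$$
\|X(\dot h,a)\|^2\gtrsim\|\dot h\|^2+\delta^2\|a\|^2.
$$

In particular $G$ is injective. Injectivity of $\mathsf C$ gives $\|a\|\lesssim\|G_{2s-2}(\dot h,a)\|+\|\dot h\|$, and $u_{2s-2}\asymp\tau\le1$. Combining these bounds, and taking $\dot h=0$ for the upper bound, we obtain

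$$
\min_{\dot h}\|X(\dot h,a)\|^2\asymp(\delta^2+\tau)\|a\|^2. \tag{B.3}
$$

**Noise.** Let $J=(X_h^*X_h)^{-1}X_h^*X_a$ and $\widetilde X=X_a-X_hJ$. Eliminating $\dot h$ from (2.2) gives

$$
\widehat a=(\widetilde X^*\widetilde X)^{-1}\widetilde X^*u^{1/2}\xi,
$$

and $\widetilde X^*\widetilde X\asymp(\delta^2+\tau)I$ by (B.3). The matrix $X_h^*X_h$ has bounded inverse, and

$$
X_h^*X_h=\mathsf A^*u_{\rm top}\mathsf A+O(\varepsilon+\tau),\qquad
X_h^*X_a=\delta\,\mathsf A^*u_{\rm top}\mathsf B+O(\varepsilon\delta+\tau).
$$

Hence the top block of $\widetilde X$ is $\delta u_{\rm top}^{1/2}\mathsf P\mathsf B+O(\varepsilon\delta+\tau)$. Its other blocks are $O(\sqrt\tau)$. It follows that

$$
\widetilde X^*u^{1/2}\xi=\delta\,\mathsf B^*\mathsf Pu_{\rm top}\xi_{\rm top}+O(\varepsilon\delta+\tau)\,\xi. \tag{B.4}
$$

Since $\mathsf B$ takes values in a single order, $u_{\rm top}$ acts here as a scalar of order one.

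Equation (B.4) gives $\operatorname{Cov}\widehat a\lesssim(\delta+\tau)^2(\delta^2+\tau)^{-2}I$. As $\dot\pi_j=\pi_ja_j$, this proves the upper bound in (4.1).

If $\tau/\delta$ is below a sufficiently small constant, (B.2) and (B.4) give $\operatorname{Cov}\widehat a\gtrsim\delta^2(\delta^2+\tau)^{-2}I$. Otherwise (4.1) has order one. Together with (2.4), this proves the lower bound. The two consequences follow from Lemma 3.1 and (4.1). ∎

### B.2 Proof of Theorem 4.2

Here $L=2s$, and we may normalize so that $u_k=w_k\varepsilon^{2(L-k)}$. Split the tangent space into three blocks:

1. Variations of $\alpha$ alone.
2. Variations of $\beta$, accompanied by $\dot\alpha_j=-2\varepsilon\ell_j\dot\beta_j\in\mathcal I_j$.
3. The aligned weak directions of B.1.

By (B.1), $G_L=O(\varepsilon^3)$ on block 2. On block 3, $G_L=O(\varepsilon^4)$ and $G_{L-1}=O(\varepsilon^3)$. All entries of $G$ are polynomials in $\varepsilon$, so

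$$
T=\operatorname{diag}(I,\varepsilon^{-2}I,\varepsilon^{-4}I)\,G^*u
$$

has a finite limit. The three block rows of this limit involve only the orders $\{L\}$, $\{L-1\}$, and $\{L,L-2\}$, respectively.

At $\varepsilon=0$, $G_L$ vanishes on blocks 2 and 3, and $G_{L-1}$ vanishes on block 3. Thus $TG$ tends to a block lower triangular matrix. Its diagonal blocks are positive multiples of the Gram matrices of the two parts of $\mathsf A$ and of $\mathsf C$. All three are invertible.

Therefore $\widehat v=(TG)^{-1}T\xi$ has bounded covariance. The lower bound is (2.4), and the comparison with DGMM follows from Theorem 4.1. ∎

### B.3 Proof of Theorem 4.3

**Plug-in weights.** In the units of $Z$, the plug-in matrix is the sample covariance of $(Z^{\otimes k})_k$ plus $\bar g\bar g^\top$, where $\bar g$ is the moment residual at the pilot. The sample covariance is $S+O_p(N^{-1/2})$. The residual is $O_p(1)$, and its odd orders are $O_p(\varepsilon+N^{-1/2})$. So all blocks are $O_p(1)$, and those with $k+k'$ odd are $O_p(\varepsilon)$ when $N\gg\sigma^2$.

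For $k+k'$ even, the limit of $S^{(k,k')}$ has rank at least two. To see this, take linear functions $X_1,X_2$ that vanish on $U_2,\dots,U_K$ and are independent standard normals under the first centered component. The cross-covariance of $(X_1^k,X_1^{k-1}X_2)$ and $(X_1^{k'},X_1^{k'-1}X_2)$ is diagonal with positive entries.

A rank-one perturbation cannot reduce the norm of a matrix below its second singular value. These plug-in blocks are therefore bounded away from zero in probability. By (3.1) and (3.2), the plug-in weights have the same orders in probability as the population weights.

**Parts 1 and 2.** The map $(F,M_{2s-2})$ has injective derivative at $\theta_0$, because $\mathsf A$ and $\mathsf C$ are injective. It is therefore bi-Lipschitz on a compact neighborhood $\Theta_0$. A minimizer on $\Theta_0$ satisfies $Q(\widehat\theta)\le Q(\theta_\varepsilon)=O_p(1/N)$. Hence $\|\widehat\theta-\theta_\varepsilon\|=O_p((N\tau)^{-1/2})$. Take $\tau=1$ and $\tau=\varepsilon^4$.

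**Part 3.** Now $\varepsilon^2\ll N^{-1/2}\ll\varepsilon$. Let $\xi^N=\sqrt N(\widehat M_{\rm top}-F(h_\varepsilon,\mathbf1))$. By the Lyapunov central limit theorem and (B.2), $\mathsf B^*\mathsf P\xi^N$ converges in law to a nondegenerate Gaussian.

Suppose $(\widehat h,\widehat t)$ is a stationary point within $\rho$ of the truth. All estimates below are uniform over such points. In a fixed chart put $\Delta=\widehat h-h_\varepsilon$, and let $E=F(\widehat h,\widehat t)-\widehat M_{\rm top}$. By (B.1), $F(h_\varepsilon,\widehat t)-F(h_\varepsilon,\mathbf1)=O(\varepsilon^2)$. Therefore

$$
\sqrt N E=(\mathsf A+o(1))\sqrt N\Delta-\xi^N+o(1).
$$

The lower orders contribute $O_p(\varepsilon^4)$ to the gradient of $Q$. Stationarity in $h$ thus reads $(\mathsf A+o(1))^*u_{\rm top}E=O_p(\varepsilon^4)$. Solving this system gives

$$
\Delta=O_p(N^{-1/2}),\qquad \sqrt N E=-\mathsf P\xi^N+o_p(1).
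$$

In particular $\widehat\beta=\varepsilon(\ell+o_p(1))$, so $\partial_tF(\widehat h,\widehat t)=\varepsilon^2(\mathsf B+o_p(1))$. Stationarity in $t$ now gives

$$
\mathsf B^*\mathsf P\xi^N=o_p(1)+O_p(\varepsilon^2\sqrt N)=o_p(1).
$$

The left side has a nondegenerate Gaussian limit. Hence the probability that such a stationary point exists tends to zero. ∎

### B.4 Proof of Theorem 4.4

Notation introduced in this proof is local to it. Put

$$
q=x_1^2+x_2^2,\qquad p=x_3^2+x_4^2,\qquad \ell=x_1+x_3,\qquad m=\varepsilon\ell.
$$

Differentiate (2.1), and take sums and differences of the variations of components 1 and 2. The even and odd parts of $\dot\Phi$ are

$$
\begin{aligned}
\dot\Phi_{\rm even}&=e^{q/2}\bigl[(a+A)\cosh m+b\sinh m\bigr]+e^{p/2}(A'-a),\\
\dot\Phi_{\rm odd}&=e^{q/2}\bigl[(a+A)\sinh m+b\cosh m\bigr]+e^{p/2}b'.
\end{aligned}
$$

Each line has its own free parameters: a scalar $a$, linear forms $b,b'$, and quadratics $A\in\mathcal I_1$, $A'\in\mathcal I_3$. In the odd line, $a=\dot\pi_1-\dot\pi_2$. Order-wise weights do not couple the two lines.

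**Step 1: the even part is injective.** Its degree-four term is $qP_1+m^2P_2+pP_3$, where

$$
P_1=\tfrac{aq}8+\tfrac{am^2}4+\tfrac A2+\tfrac{bm}2,\qquad
P_2=\tfrac{am^2}{24}+\tfrac A2+\tfrac{bm}6,\qquad
P_3=\tfrac{A'}2-\tfrac{ap}8.
$$

The common complex zeros of $q,m^2,p$ form four lines. If the degree-four term vanishes, Proposition 2.1 gives constants with

$$
P_1=c_1m^2+c_2p,\qquad P_2=-c_1q+c_3p,\qquad P_3=-c_2q-c_3m^2.
$$

Setting $x_3=x_4=0$ in $P_3$ gives $c_2=c_3=0$. The equation for $P_1-P_2$ gives $c_1=a/8$ and $b=-am/4$. Then $A=-aq/4$ and $A'=ap/4$. The degree-two term becomes $a(q+m^2-p)/4$. If it also vanishes, all parameters are zero.

**Step 2: the odd part and the upper bound.** In the odd line, substitute

$$
(a,b,A)\ \mapsto\ \Bigl(-\frac{3c}{\varepsilon^3},\ b+\frac{3c\ell}{\varepsilon^2},\ \frac{A+c(x_3^2-\ell^2)}{\varepsilon}\Bigr).
$$

This is an invertible change of parameters because $x_3^2-\ell^2\in\mathcal I_1$. Denote the result by $D^\varepsilon(v)$, where $v=(b,A,c,b')$. In each degree it converges to

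$$
D(v)=e^{q/2}\bigl[b+\ell(A+cx_3^2)\bigr]+e^{p/2}b'.
$$

For $k=2n+1\ge3$,

$$
2^nn!\,D_k(v)=q^nb+2n\,q^{n-1}\ell(A+cx_3^2)+p^nb'. \tag{B.5}
$$

Suppose (B.5) vanishes. Since $q$ and $p$ are coprime modulo $\ell$, both $b$ and $b'$ are multiples of $\ell$. After division by $\ell$, the coefficient of $x_4^{2n}$ gives $b'=0$. It follows that

$$
\ker D_k=\operatorname{span}\{(-2n\ell,q,0,0)\}. \tag{B.6}
$$

The map $D_1(v)=b+b'$ is nonzero on this line, so $(D_1,D_3)$ is injective. With Step 1, $G$ is injective for small $\varepsilon$. Moreover, weights with all $u_k\asymp1$ estimate $c$ with bounded variance in (2.2). Since $\dot\pi_1-\dot\pi_2=-3c/\varepsilon^3$, the balanced weights give $\mathsf v=O(\varepsilon^{-6})$.

**Step 3: the form of an influence polynomial.** Fix any positive order-wise weights. The influence polynomial $f$ is odd, and (2.3) reads

$$
\sum_kk!\,\langle f_k,D_k^\varepsilon(v')\rangle=-3c(v')/\varepsilon^3\qquad\text{for all }v', \tag{B.7}
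$$

where $c(v')$ is the $c$-coordinate of $v'$. Hence $\|f\|\gtrsim\varepsilon^{-3}$. It suffices to prove $\operatorname{Var}f(Z)\gtrsim\|f\|^2$ for small $\varepsilon$, uniformly in the weights.

Let $H^\varepsilon=e^{q/2}\sinh(m)/\varepsilon$. Both $H^\varepsilon$ and

$$
\sum_kkH_k^\varepsilon=e^{q/2}(q\sinh m+m\cosh m)/\varepsilon
$$

are odd tangent vectors. Their $v$-coordinates tend to $(\ell,0,0,0)$ and $(\ell,q,0,0)$.

Let $\mathcal V$ be the space of $v$ for which $b$ has no $x_1$ term and $A$ has no $x_2^2$ term. For small $\varepsilon$, it is a complement to the span of these two vectors. Since $f\in\operatorname{range}(uG)$, there are a single unit vector $v\in\mathcal V$ and scalars $\lambda_k\ge0$, $\nu_k\in\mathbb R$ such that

$$
f_k=\lambda_kD_k^\varepsilon(v)+\nu_kH_k^\varepsilon\qquad(3\le k\le L,\ k\text{ odd}). \tag{B.8}
$$

By (B.6), the limiting map $(v,\nu)\mapsto D_k(v)+\nu H_k^0$ is injective on $\mathcal V\times\mathbb R$. Thus $\lambda_k+|\nu_k|\lesssim\|f\|$, uniformly in the weights.

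Suppose the variance bound fails along some sequence of weights and $\varepsilon\to0$. Divide by $\|f\|$ and pass to a subsequence. We obtain an odd polynomial $g$ with $\|g\|=1$ and three properties:

- It has the form (B.8) at $\varepsilon=0$.
- It satisfies $\sum_kk!\langle g_k,D_k(v')\rangle=0$ whenever $c(v')=0$.
- It has zero variance under the centered mixture. Being odd, it vanishes on the planes $\{x_3=x_4=0\}$ and $\{x_1=x_2=0\}$, and so does each $g_k$.

**Step 4: no such $g$ exists.** The two planes span $\mathbb R^4$, so $g_1=0$. On the first plane, $b=b_2x_2$ and $A$ is divisible by $x_1$. For $k=2n+1\ge3$, (B.5) gives on that plane

$$
q(\lambda_kb_2x_2+\nu_kx_1)+2n\lambda_kx_1A=0.
$$

The coefficients of $x_2^3$ and $x_1x_2^2$ give $\lambda_kb_2=\nu_k=0$. Then $\lambda_kA$ vanishes on the plane. Since $g\ne0$, some $\lambda_k$ is positive. Therefore

$$
b=b_3x_3+b_4x_4,\qquad A=x_3\kappa+x_4\kappa',
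$$

with $\kappa,\kappa'$ linear in $x_1,x_2$.

For this $k$, restriction to the second plane gives $p^nb'+2cx_3^3\mathbf1_{n=1}=0$ there. Since $p$ does not divide $x_3^3$, the form $b'$ involves only $x_1,x_2$. We now have $g_k=\lambda_kD_k(v)$ for all odd $k\ge3$, with

$$
D(v)=e^{q/2}\bigl[x_3(b_3+x_1\kappa)+x_3^2(\kappa+cx_1)+cx_3^3+x_4(b_4+\ell\kappa')\bigr]+e^{p/2}b'.
$$

Define $[\varphi,\psi]=\sum_kk!\lambda_k\langle\varphi_k,\psi_k\rangle$, summed over odd $3\le k\le L$. This form is positive semidefinite, and distinct monomials are orthogonal in it. Also $[D(v),D(v')]=0$ whenever $c(v')=0$. We use two test vectors.

First take $v'=(b_3x_3,x_1\kappa,0,0)$. Then

$$
D(v')=\varphi+e^{q/2}x_1^2\kappa,\qquad \varphi=e^{q/2}x_3(b_3+x_1\kappa).
$$

Its monomials contain no $x_4$ and have degree at most one in $x_3$. In degrees at least three, the only such terms of $D(v)$ are those of $\varphi$. Hence $[\varphi,\varphi]=0$. For an order with $\lambda_k>0$, this gives $qb_3+2nx_1\kappa=0$. So $b_3=0$ and $\kappa=0$.

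Next take $v'=(b,A+cx_1x_3,0,b')$, and put

$$
\psi=e^{q/2}\bigl[cx_1x_3^2+x_4(b_4+\ell\kappa')\bigr]+e^{p/2}b'.
$$

Then

$$
D(v)=\psi+c\,e^{q/2}x_3^3,\qquad D(v')=\psi+c\,e^{q/2}x_1^2x_3.
$$

Every monomial of $\psi$ contains $x_4$ or is even in $x_3$. Thus $\psi$, $e^{q/2}x_3^3$, and $e^{q/2}x_1^2x_3$ are mutually orthogonal, and $[\psi,\psi]=0$.

It follows that $\psi_k=0$ whenever $\lambda_k>0$. The coefficient of $x_4^{2n}$ gives $b'=0$, and setting $x_4=0$ then gives $c=0$. Hence $g_k=\lambda_k\psi_k=0$ for every odd $k\ge3$. This contradicts $\|g\|=1$ and proves $\inf_w\mathsf v(w)\gtrsim\varepsilon^{-6}$.

**Step 5: whitening.** The vector $Z$ has mean zero and covariance $\frac12(I+\varepsilon^2\mu\mu^\top)$. Up to a scalar, which the weights absorb, whitening composes every tangent polynomial with $(I+\varepsilon^2\mu\mu^\top)^{-1/2}$. This map preserves degrees and tends to the identity. Steps 1–4 therefore apply with the same limits. Whitening by the sample covariance gives the same limiting weighting matrix as $N\to\infty$, and hence the same variance.

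**Step 6: optimal GMM.** Let $\chi(y)=(3y-y^3)/2$ and $\omega(y)=2y^2-y^4/3$, and set

$$
f(z)=\chi(z_3/\varepsilon)\,\omega(z_2).
$$

This polynomial has degree seven. We have $\chi(\pm1)=\pm1$, $\chi'(\pm1)=0$, and $\omega(0)=\omega'(0)=0$. For a standard normal $X$,

$$
\mathbb E\omega(X)=1,\qquad \mathbb E\omega'(X)=\mathbb E\omega''(X)=0,\qquad \mathbb E\omega(X)^2=\tfrac{11}3.
$$

The means of $f$ under the three components are therefore $1,-1,0$.

Varying the mean and covariance of a component changes its expectation of $f$ at the rate $\mathbb E[\dot m(\partial)f+\frac12\dot q(\partial)f]$. For components 1 and 2, the operator $\partial_3^2$ does not occur because $\dot q\in\mathcal I_1$. All other terms vanish by the identities above. For component 3, $z_2=0$ and $\partial_2^2$ does not occur, so all terms vanish again.

Thus $f$ satisfies (2.3) for $\pi_1-\pi_2$. Its variance is $\frac12\cdot\frac{11}3=\frac{11}6$, which bounds the optimal GMM variance by Section 2.3. ∎
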